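# A LINEAR ASSIGNMENT APPROACH TO THE SIMULTANEOUS LOCATION OF RESIDENCES AND CENTRAL FACILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the land-use design model of Los, residences and facilities are assigned to $N$ distinct locations, and each residence uses the nearest facility of each type. Three results are obtained for travel costs that form a metric.

First, a single linear assignment problem represents the coverage of every facility layout at every distance, up to a constant stretching of the distances.

Second, this gives a randomized constant-factor approximation for land-use design, with arbitrary trip rates and no violated constraint. Residences must travel only to facilities, and the numbers of facility types and land categories must be fixed. One type may have any number of interchangeable facilities, provided they exchange no trips with other facilities. The running time is quasi-polynomial if the remaining facilities are polylogarithmic in number and distance ratios are polynomially bounded. For one type and one category of land the factor is 30.

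Third, the factor 30 holds for the ordered median problem with arbitrary nonnegative weights, in time $N^{O(\log N)}$ for polynomially bounded distance ratios. Under the randomized exponential time hypothesis, this exponent is optimal up to a factor $\log\log N$.

## I INTRODUCTION

Los (1978) showed that, with linear investment costs and system-optimal routing, the joint design of a town and its roads reduces to a pure land-use problem. That problem extends the one of Koopmans and Beckmann (1957) by letting each residence patronize the nearest school or shopping centre, as advocated by Hopkins (1977). Los solved it by hill-climbing, and his experiments retained only the trips between residences and facilities. The reduction left open whether a plan of guaranteed quality can be computed.

With arbitrary fixed interactions between activities, no polynomial method has a constant guarantee unless P = NP, even for metric costs (Queyranne, 1986). Central facilities raise a difficulty of their own, because the planner places the demand as well as the supply. Take $k$ facilities of one type, and let $d_1\le\dots\le d_N$ be the distances from the locations to their nearest facility. The heaviest travellers should live closest. The travel cost is therefore

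$$\sum_{i=1}^N\lambda_i d_i , \tag{1}$$

where $\lambda_{k+1}\ge\dots\ge\lambda_N$ are the trip rates. Minimizing (1) for a given $\lambda\ge0$ is the ordered median problem (Nickel and Puerto, 2005).

The approximation theory of that problem concerns mainly the opposite case, in which the weights increase with distance and (1) is a norm. There Aouad and Segev (2019) obtained a logarithmic factor, and Byrka *et al.* (2018) and Chakrabarty and Swamy (2019) obtained constant factors. A single drop of the weights to zero can also be handled. This is the median problem with outliers (Chen, 2008; Krishnaswamy *et al.*, 2018) and its ordered version (Deng and Zhang, 2022). Land use produces many drops, each acting as a separate coverage constraint. The rounding method of Gupta *et al.* (2021) accepts several such constraints, but leaves a proportional number of facilities fractionally open. We know of no earlier constant guarantee, in polynomial or quasi-polynomial time and with exactly $k$ facilities, for the weights of Los or for arbitrary weights.

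This article gives such a guarantee, and it holds resident by resident. Let $\Delta$ be the ratio of the largest distance to the smallest. For one facility type, a randomized algorithm produces, in time $N^{O(\log 2\Delta)}$, a list of layouts with the following property: for every plan, some layout of the list allows **every** residence to be placed at most 30 times as far from a facility as in that plan. The list does not depend on the trip rates. It therefore serves all objectives (1) at once. In the special cases just cited, the earlier algorithms keep the advantage of polynomial time.

Three ingredients come from work on centre problems.

- The greedy partition of section II is due to Charikar *et al.* (2001). Its matching property appears in substance in Chen *et al.* (2016) and Anegg *et al.* (2022).
- Bajpai *et al.* (2021) link clusters of different radii into paths. They select the clusters from a linear programming solution and maximize one total.
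- Anegg *et al.* (2022) use exact-weight algorithms to meet several coverage constraints at a single radius.

The new step is to partition independently for each radius and each zone, and to join the partitions in one assignment problem that is valid for all layouts together.

Section II constructs this assignment problem. Section III applies it to land-use design and to the joint design of land use and roads. Section IV treats the ordered median problem and states two lower bounds, which are proved in the Appendix. Section V examines the assumptions and section VI concludes.

## II The location of central facilities for a given residential pattern

### Formulation of the problem and assumptions

Let $V$ be a set of $N\ge2$ locations, with travel costs $c(p,q)$. Finite data are nonnegative rationals. Running times omit a factor polynomial in the length of the input. One assumption is made throughout.

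**M:** $c$ is symmetric, satisfies the triangle inequality and vanishes only for $p=q$.

We scale $c$ so that its least positive value is 1, and call its largest value $\Delta$. For $S\subseteq V$ put

$$c(p,S)=\min_{s\in S}c(p,s),\qquad B(S,r)=\{p\in V: c(p,S)\le r\},$$

with $c(p,\emptyset)=\infty$. The set $B(s,r)=B(\{s\},r)$ is a *ball*. For a function $w$ on $V$, $w(X)$ is its sum over $X$.

There are $k_h\ge1$ facilities of type $h$, for $h=1,\dots,H$. A *layout* is a family of disjoint sets $S_1,\dots,S_H\subseteq V$ with $|S_h|=k_h$. In this section location $p$ sends a known number $w_h(p)$ of trips to type $h$. A facility of type $h$ at $p$ has site cost $b_{hp}$, which is infinite if the site is unavailable. The problem is

$$\text{(CFP)}\qquad \min\ \sum_h\sum_{p\in S_h}b_{hp}+\sum_h\sum_{p\in V}w_h(p)\,c(p,S_h). \tag{2}$$

### Solution method

Fix a function $w\ge0$ and a radius $r$. Let $U_1$ be the support of $w$. As long as $U_i$ is not empty, choose $g_i\in V$ to maximize $w(B(g_i,r)\cap U_i)$, and put

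$$C_i=B(g_i,r)\cap U_i,\qquad A_i=B(g_i,3r)\cap U_i,\qquad U_{i+1}=U_i\setminus A_i .$$

We call $A_i$ a *district*, with *centre* $g_i$ and *core* $C_i$. The districts are nonempty and partition the support of $w$.

**Theorem 1:** For every $S\subseteq V$, some of the districts can be matched to distinct members of $S$ so that

1. a district matched to $s$ meets $B(s,r)$, and hence has its centre within $4r$ of $s$;
2. the matched districts have total weight at least $w(B(S,r))$.

**Proof:** Consider the districts in their order of construction. Let $T_i$ be the part of $S$ still unmatched when $A_i$ is reached, and let $P_i=w(B(T_i,r)\cap U_i)$. If $B(T_i,r)$ misses $A_i$, leave $A_i$ unmatched. Then $P_{i+1}=P_i$. Otherwise there are two cases.

Suppose that $B(s,r)$ meets $C_i$ for some $s\in T_i$. Match $A_i$ to $s$. Since $c(s,g_i)\le2r$, we have $B(s,r)\cap U_i\subseteq A_i$. Every location counted in $P_i$ and not in $P_{i+1}$ thus lies in $A_i$.

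Suppose instead that $B(T_i,r)$ misses $C_i$. Match $A_i$ to any $s\in T_i$ whose ball meets $A_i$. A location counted in $P_i$ and not in $P_{i+1}$ lies in $A_i\setminus C_i$ or in $B(s,r)\cap U_i$. By the choice of $g_i$, the latter set weighs at most $w(C_i)$.

In both cases $P_i-P_{i+1}\le w(A_i)$. The sequence $P_i$ starts at $w(B(S,r))$ and ends at zero, which proves the theorem. ∎

We now treat many radii and weight functions together. A *test* $e$ consists of a type $h_e$, a function $w_e\ge0$ and a radius $r_e$ that is an integer power of 2. Its value for a layout is $w_e(B(S_{h_e},r_e))$. Suppose that finitely many tests are partitioned into *layers* satisfying two conditions.

**C1:** The tests of a layer have the same type and the same radius $r$, and no ball of radius $r$ meets the supports of two of them.

**C2:** At most $\gamma$ layers have the same type and radius.

Order the layers of each type by nondecreasing radius. Construct the districts of every test, regarding districts of different tests as distinct objects. A district $A$ has a centre $g_A$, and inherits the type, the layer and the radius $r_A$ of its test.

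The assignment problem (AP) has one row for each location and one for each district. It has one column for each district, $k_h$ *end columns* of type $h$ for each $h$, and $N-\sum_hk_h$ *blank columns*. The array is square. The following cells are permitted.

- A location $p$ may be sent to any blank column, to any end column, or to a district $A$ with $c(p,g_A)\le4r_A$.
- A district $A$ may be sent to its own column, to an end column of its type, or to a district $A'$ of the same type in a later layer with $c(g_A,g_{A'})\le4(r_A+r_{A'})$.

An *assignment* selects one permitted cell in each row and each column. Let $S_h$ be the set of locations that it sends to a district or an end column of type $h$. A district is *used* if it is not sent to its own column. The *credit* $x_e$ is the total $w_e$-weight of the used districts of test $e$. It is a linear function of the selected cells.

**Theorem 2:** Let $\beta=16\gamma-1$.

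(a) For every assignment, $(S_1,\dots,S_H)$ is a layout, and

$$x_e\le w_e\big(B(S_{h_e},\beta r_e)\big)\qquad\text{for all } e. \tag{3}$$

(b) Every layout arises from an assignment for which

$$x_e\ge w_e\big(B(S_{h_e},r_e)\big)\qquad\text{for all } e. \tag{4}$$

**Proof:** (a) Start from $s\in S_h$. If $s$ is sent to a district, that district cannot take its own column, so it is sent to a later district or to an end column. Continuing, we obtain a chain $s,A_1,\dots,A_t$, with $t\ge0$, that finishes in an end column of type $h$. Different chains are disjoint, since each column receives one row.

Conversely, an end column is occupied by a location or a used district. The column of a used district is occupied by a location or a used district of an earlier layer. Going backwards always leads to a location. Thus every end column and every used district belongs to a chain, and $|S_h|=k_h$.

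Let $A_u$ lie on the chain of $s$, and write $r_i=r_{A_i}$. These radii are nondecreasing powers of 2, each occurring at most $\gamma$ times. Hence $r_1+\dots+r_u\le2\gamma r_u$, and

$$c(s,g_{A_u})\le 4r_1+\sum_{i=2}^u4(r_{i-1}+r_i)=8\sum_{i=1}^u r_i-4r_u\le(16\gamma-4)r_u .$$

It follows that $A_u\subseteq B(s,\beta r_u)$. The districts of one test are disjoint, so (3) holds.

(b) Apply Theorem 1 to each test $e$ with the set $S_{h_e}$. A site $s$ receives at most one district from each test. If it receives one, its ball meets the support of that test. By C1 it therefore receives at most one district from each layer.

Arrange the districts of $s$ in the order of their layers. Each centre $g_A$ is within $4r_A$ of $s$, so consecutive centres are within $4(r_A+r_{A'})$ of each other. They form a permitted chain from $s$, which we finish in an end column of its type not taken by another chain. No district belongs to two chains. Send the other districts to their own columns and the other locations to the blank columns. Theorem 1 gives (4). ∎

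**Corollary 1:** Under assumption M, and for any number of types, one linear assignment problem of polynomial size yields a solution of (CFP) within a factor 30 of the optimum.

**Proof:** For each $h$ and each $j=-4,\dots,\lceil\log_2\Delta\rceil$, take the test $(h,w_h,2^j)$ as a layer by itself. Then $\gamma=1$ and $\beta=15$. Put $\epsilon_{-4}=1/8$, and $\epsilon_j=2^j$ for $j>-4$. The function $\psi(y)=\sum_{j:\,2^j<y}\epsilon_j$ satisfies $\psi(0)=0$ and

$$y\le\psi(y)\le2y\qquad\text{for }1/16<y\le\Delta .$$

Let $E=\sum_{h,j}\epsilon_j\,(w_h(V)-x_{hj})$. By (3), every assignment has

$$E\ge\sum_{h,p}w_h(p)\,\psi\big(c(p,S_h)/15\big),$$

so its travel cost is at most $15E$. In the same way, (4) shows that an optimal layout has an assignment for which $E$ is at most twice its travel cost. It suffices to minimize the site cost plus $15E$, which is linear in the cells apart from a constant. ∎

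For fixed demand, linear programming gives better constants in closely related models (Krishnaswamy *et al.*, 2018). The advantage of Theorem 2 is that it preserves each test separately. This is what is needed when the residences move.

## III The simultaneous location of residences and facilities

### Formulation of the problem and assumptions

There are now $n$ demand activities, called residences for short, and $N-n$ facilities of $H$ types. A *plan* $\pi$ is a bijection from these $N$ activities to $V$. Residence $i$ makes $K_{ih}$ trips to the nearest facility of type $h$. Open space can be represented by a residence that makes no trips. Facility $f$ sends $R_{fg}$ trips to facility $g$, and activity $a$ has site cost $b_{ap}$ at $p$. With $S_h$ the set of locations given to type $h$, the problem is

$$\text{(LUDP)}\qquad\min_\pi\ \Phi(\pi)=\sum_a b_{a,\pi(a)}+\sum_{f,g}R_{fg}\,c(\pi(f),\pi(g))+\sum_{i,h}K_{ih}\,c(\pi(i),S_h). \tag{5}$$

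This is the model of Los (1978), with the allocation variables optimized out, under the first of the following assumptions.

**L1:** There are no trips between residences.

**L2:** The $k$ facilities of type 1, called *local*, have a common site cost $b_p$ and exchange no trips with other facilities.

**L3:** The locations are divided into $Z$ land categories. The site cost of a residence depends on the residence and on the category of its location only.

The $m=N-n-k$ facilities of types $2,\dots,H$ are called *major*. Their site costs and mutual trips are arbitrary, as is the whole matrix $K$. Put

$$L=1+\lceil\log_2\Delta\rceil,\qquad \gamma=2^{H-1}Z,\qquad \alpha=2\beta=32\gamma-2 .$$

For $H=Z=1$ we have $\alpha=30$.

### Solution method

We use the following published result (Mulmuley *et al.*, 1987; Camerini *et al.*, 1992). Suppose that the permitted cells of an assignment problem carry nonnegative integer weights, and that a target is given. If an assignment of exactly the target weight exists, a randomized algorithm finds one with probability at least 1/2. Its time is polynomial in the size of the array and in the largest weight.

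The method has five steps.

1. Enumerate the following choices, and carry out the other steps for each:
   - a placement of the major facilities, occupying sets $Y_2,\dots,Y_H$ with union $Y$;
   - a set $S_0\subseteq V\setminus Y$ of at most $m$ locations;
   - a threshold $b^*$ among the numbers $b_p$.

2. Label each $p\notin Y$ by its land category and by the integers $\lfloor\log_2c(p,Y_h)\rfloor$, $h=2,\dots,H$. Locations with the same label form a *zone*. The *colour* of a zone consists of its category and the parities of these integers.

3. For each zone $X$ and each $r\in\{1,2,4,\dots,2^{L-1}\}$, form the test of radius $r$ whose weight function is the indicator of
$$D_{X,r}=\{p\in X:\ c(p,Y)>2r,\ \ c(p,S_0)>5r\}.$$
Tests of equal radius and colour form a layer. Construct (AP) for the $k$ local facilities alone. Delete the cells that would place a local facility in $Y$ or at a location with $b_p>b^*$. Delete also the cells that would send a location of $S_0$ to a blank column.

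4. Define the *signature* of an assignment with local sites $S$ as the vector of all its credits, all the numbers $|S\cap X|$, and the number $\sum_{p\in S}\lfloor Nb_p/b^*\rfloor$. The last number is taken as zero if $b^*=0$. For every possible signature, search for an assignment having it by the exact-weight algorithm.

5. For each assignment found, place the residences optimally on $V\setminus(Y\cup S)$. By L1 this is an ordinary linear assignment problem. Keep the cheapest plan seen, or an arbitrary plan if none is found.

**Theorem 3:** Assume M and L1 to L3. The method runs in time $N^{O(m+ZL^H)}$. For every plan $\pi^*$, with probability at least 1/2, one of the layouts found in step 4 can be completed to a plan $\pi$ such that

1. every major facility has the same location as in $\pi^*$;
2. the total site cost of the local facilities is at most twice that in $\pi^*$;
3. every residence is on the same category of land as in $\pi^*$;
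4. every residence is at most twice as far from each major type, and at most $\alpha$ times as far from a local facility, as in $\pi^*$.

In particular, the plan returned is always feasible, and with probability at least 1/2 it costs at most $\alpha$ times the optimum of (LUDP).

**Proof:** *The layers are admissible.* There are at most $\gamma$ colours, which gives C2. For C1, let a ball of radius $r$ contain $p\in D_{X,r}$ and $p'\in D_{X',r}$, where $X$ and $X'$ have the same colour. For each major type $h$,

$$c(p',Y_h)\le c(p,Y_h)+2r<2\,c(p,Y_h),$$

and likewise with $p$ and $p'$ exchanged. Corresponding integers in the two labels thus differ by at most 1. Having equal parities, they are equal. The categories also agree, so $X=X'$.

*Running time.* Step 1 has $N^{O(m+1)}$ branches. There are at most $ZL^{H-1}$ zones, so a signature has $O(ZL^H)$ coordinates. Each coordinate is a sum of nonnegative integer contributions from the selected cells, and never exceeds $N^2$. Reading the coordinates as digits in base $N^2+1$ turns the signature into a single additive weight, without carries. The weights and the number of targets are $N^{O(ZL^H)}$. There are at most $NL$ districts, and the time bound follows.

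*The right branch.* Let $O$ be the set of local sites of $\pi^*$. Consider the branch in which the major facilities are placed as in $\pi^*$, the set $S_0$ consists of one nearest member of $O$ for each $y\in Y$, and $b^*=\max_{p\in O}b_p$. Theorem 2(b) provides an assignment for $O$, and it uses no deleted cell. With probability at least 1/2, step 4 finds an assignment with the same signature. Let $S$ be its set of local sites.

Then $S_0\subseteq S\subseteq V\setminus Y$ and $|S\cap X|=|O\cap X|$ for each zone. By (3) and (4),

$$|D_{X,r}\cap B(S,\beta r)|\ \ge\ |D_{X,r}\cap B(O,r)|\qquad\text{for all } X,\ r. \tag{6}$$

Equality of the last coordinates gives $b(S)\le b(O)+kb^*/N\le2b(O)$. Properties 1 and 2 therefore hold.

*Comparison within a zone.* We claim that every $p\in X\cap B(O,r)$ lies in $B(S_0,5r)$ or in $D_{X,r}$. If $c(p,Y)>2r$, this follows from the definition of $D_{X,r}$. If $c(p,y)\le2r$ for some $y\in Y$, then $c(y,S_0)=c(y,O)\le3r$, and so $c(p,S_0)\le5r$.

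The sets $D_{X,r}$ and $B(S_0,5r)$ are disjoint, and the second is contained in $B(S,\beta r)$. Adding $|X\cap B(S_0,5r)|$ to both sides of (6) therefore gives

$$|X\cap B(S,\beta r)|\ge|X\cap B(O,r)| .$$

We subtract the equal numbers of facility sites in $X$ and obtain

$$|(X\setminus S)\cap B(S,\beta r)|\ \ge\ |(X\setminus O)\cap B(O,r)| . \tag{7}$$

*Placement of the residences.* The sets $X\setminus O$ and $X\setminus S$ have the same size. Rank the first by distance to $O$ and the second by distance to $S$. Move the residence that $\pi^*$ places at rank $j$ of the first to rank $j$ of the second. Doing so in every zone defines a plan $\pi$.

Let $d\in[1,\Delta]$ be the former distance of this residence to $O$, and choose a radius $r$ of step 3 with $d\le r<2d$. The right side of (7) is at least $j$. The new distance is therefore at most $\beta r\le\alpha d$. The residence has stayed in its zone, so its category is unchanged and its distance to each major type has at most doubled. This proves properties 3 and 4.

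By L2 and L3, the four properties imply $\Phi(\pi)\le\alpha\Phi(\pi^*)$. Step 5 does at least as well as $\pi$, and we may take $\pi^*$ optimal. ∎

### Inclusion of the transportation network

In the joint problem of Los (1978), the roads are built from nothing. Capacity $z_a$ on link $a$ costs $\ell_az_a$ in time units, with $\ell_a>0$. A flow $v_a$ experiences the delay $\sigma_a(v_a/z_a)$, where $\sigma_a$ is nonnegative, smooth, convex and strictly increasing. Let $\bar u_a$ attain

$$\theta_a=\min_{u>0}\,[\sigma_a(u)+\ell_a/u].$$

Los proves that, under system-optimal routing, the joint problem is equivalent to the land-use problem whose travel costs are the shortest path costs for $\theta$. These costs satisfy M if the network is connected and each link has a reverse link with the same $\theta_a$.

**Corollary 2:** For such a network, under L1 to L3, the joint problem can be approximated within $\alpha$, with the time and probability of Theorem 3. If travellers choose their own routes and facilities, it can be approximated within $2\alpha$.

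**Proof:** The first statement follows from the equivalence. For the second we use the capacity adjustment of Marcotte (1986). Send all trips along shortest paths for $\theta$, with residences using their nearest facilities. Choose $u_a\ge\bar u_a$ with $\sigma_a(u_a)=\theta_a$, and build $z_a=v_a/u_a$. Every built link then has delay $\theta_a$, so no traveller gains by changing route or facility. The cost per unit of flow is $\theta_a+\ell_a/u_a\le2\theta_a$. Finally, the optimum under equilibrium is no smaller than the system optimum. ∎

## IV The ordered median problem with arbitrary weights

### Formulation of the problem

For a set $S$ of $k$ locations, let $d_1(S)\le\dots\le d_N(S)$ be the numbers $c(p,S)$ in increasing order. The problem is to minimize $\sum_i\lambda_id_i(S)$, where $\lambda$ is any nonnegative vector. It includes the median and centre problems, trimmed means, and sums of quantiles. By the rearrangement inequality, it also includes (LUDP) with one type, no site costs and no trips between facilities.

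### Solution method

**Theorem 4:** Under assumption M, a randomized algorithm computes in time $N^{O(L)}$ a list of $k$-element sets that has, with probability at least 1/2, the following property. For every $k$-element set $O$, the list contains a set $S$ with

$$d_i(S)\le30\,d_i(O),\qquad i=1,\dots,N. \tag{8}$$

The list then contains a 30-approximate solution for every $\lambda\ge0$.

If $V$ is partitioned into $Z$ groups, (8) can be obtained for the sorted distances of all groups simultaneously, with factor $32Z-2$ and time $N^{O(ZL)}$.

**Proof:** Run steps 1 to 4 with $H=1$, zero site costs, and the groups as land categories. Apply Theorem 3 to any plan with facility set $O$. On success, it gives a bijection from $V\setminus O$ to $V\setminus S$ that preserves groups and multiplies no distance to the nearest facility by more than $32Z-2$. Each group then contains equally many facility sites in $O$ and in $S$, and these are at distance zero. The inequalities for the sorted distances follow.

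Take the union of $N+1$ independent lists. It fails for a given $O$ with probability at most $2^{-N-1}$, and there are at most $2^N$ sets $O$. ∎

### Limits to the efficiency of any method

For polynomially bounded $\Delta$, the time needed for (8) is $N^{O(\log N)}$. The next theorem shows that some bound on the data is necessary, and that this time is nearly optimal for arbitrary weights. The randomized exponential time hypothesis states that, for some $\delta>0$, no randomized algorithm decides 3-satisfiability with $\nu$ variables in time $O(2^{\delta\nu})$.

**Theorem 5:** The following hold even when $c$ is the shortest path metric of a tree.

(a) With data written in binary, it is NP-hard to approximate (LUDP) within a factor $2^N$. This is so with one facility type, no site costs and no trips between facilities.

(b) Under the randomized exponential time hypothesis, no algorithm approximates the ordered median problem within any constant factor in time $N^{o(\log N/\log\log N)}$. This is so when lengths and weights are integers bounded by a polynomial in $N$.

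The proof is in the Appendix.

## V Discussion of the assumptions

**M:** Nothing is assumed about the shape of the network, which need not be planar or of low dimension. Symmetry is used both in forming the districts and in linking them.

**L1:** Arbitrary trips between residences would bring back the metric quadratic assignment problem. The assumption holds in the numerical experiments of Los.

**L2:** The number of local facilities is unrestricted, but the major facilities are enumerated. For fixed $H$ and $Z$ and polynomially bounded $\Delta$, the time is quasi-polynomial as long as $m$ is polylogarithmic in $N$. This describes a town with many neighbourhood centres and a few hospitals or employment centres. Several numerous types are covered only when the demand is already located (Corollary 1). Their treatment with movable residences is the main case left open.

**L3:** Each residence may value the land categories in its own way, so the assumption accommodates a zoning map or a classification by soil and slope. The factor grows linearly with the number of categories.

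The results concern worst-case guarantees, and no computational experience is reported. The weights in Theorem 5(b) are not of the decreasing form that arises from land use. It therefore remains possible that (LUDP) with one type and polynomially bounded data has a constant-factor approximation in polynomial time.

## VI Conclusion

For metric travel costs, the coverage of all facility layouts at all distances can be represented by one linear assignment problem, at the price of a constant stretching of distances. Prescribing the credits of that problem exactly allows residences to be placed together with facilities. Under L1 to L3, with fixed numbers of types and land categories, this supplies a constant guarantee for the problem to which Los reduced the joint design of land use and roads. The time is quasi-polynomial when major facilities are few and distance ratios are polynomially bounded. Under the same bound on distances, the construction approximates every ordered median problem with nonnegative weights within a factor 30, in a time that is nearly optimal under the randomized exponential time hypothesis.

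## Appendix

### Proof of Theorem 5

Both parts start from the following covering problem. We are given positive integers $k\le U$ and $W$, vectors $a_1,\dots,a_U\in\{0,\dots,W\}^q$, and targets $t_j\in\{0,\dots,kW\}$. We ask whether some set $I$ of $k$ indices satisfies

$$\sum_{v\in I}a_{vj}\ge t_j,\qquad j=1,\dots,q. \tag{9}$$

**The tree.** Fix an integer $\rho\ge2$. For each $v$ construct a star whose edges have lengths among $\rho,\dots,\rho^{q+1}$. Choose the numbers of leaves so that the number of its nodes within $\rho^j$ of the hub, the hub included, is

$$n_{vj}=(k+j)W+a_{vj}\quad(j\le q),\qquad n_{v,q+1}=(k+q+1)W .$$

This is possible because $n_{vj}$ is nondecreasing in $j$. Join the first hub to each other hub by an edge of length $\rho^{q+1}$. The tree has $N=U(k+q+1)W$ nodes, all of which are locations. Define the ranks $i_j=k(k+j)W+t_j\le N$.

If (9) has a solution, opening the corresponding hubs gives

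$$d_{i_j}(S)\le\rho^j\quad\text{for every } j. \tag{10}$$

If (9) has no solution, we claim that every $k$-element set $S$ satisfies

$$d_{i_j}(S)\ge\rho^{j+1}\quad\text{for some } j. \tag{11}$$

Fix $j$. Call a node *inner* if it is within $\rho^j$ of its own hub, and call a star *active* if one of its inner nodes is in $S$. A node at distance less than $\rho^{j+1}$ from $S$ is either a member of $S$ or an inner node of an active star. With $k'$ active stars, the number of such nodes is at most

$$\sum_{v\text{ active}}n_{vj}+(k-k').$$

For $k'<k$ this is at most

$$(k-1)(k+j+1)W+1=k(k+j)W-(j+1)W+1<i_j .$$

Thus, if (11) fails, $S$ has one site in each of $k$ stars, and these stars satisfy $\sum_v n_{vj}\ge i_j$ for every $j$. Their indices solve (9), which proves the claim.

**Part (a).** With $W=1$ and all $t_j=1$, problem (9) is set cover, which is NP-hard. Put $i_0=k$, so that $i_0<i_1<\dots<i_q$. Give the trip rate $\rho^{-j}$ to $i_j-i_{j-1}$ residences, and the rate zero to the remaining $N-i_q$. The best plan with facility set $S$ costs

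$$\sum_{j=1}^q\rho^{-j}\sum_{i=i_{j-1}+1}^{i_j}d_i(S).$$

This is at most $N$ under (10) and at least $\rho$ under (11). Take $\rho=N2^N+1$. All data have polynomially many digits, and an approximation within $2^N$ decides (9).

**Part (b).** Given a 3-satisfiability instance, write each clause as an equation stating that its three literals and two new binary variables sum to 3. Let $\nu$ be the resulting number of variables, which also bounds the number of equations. By the sparsification lemma (Impagliazzo *et al.*, 2001), the hypothesis excludes deciding such systems in time $2^{o(\nu)}$.

Put $\eta=\lceil\sqrt{\nu\log\nu}\,\rceil$, $k=\lceil\nu/\eta\rceil$ and $W=6^\eta$. Divide the variables into $k$ groups and the equations into at most $k$ blocks, all of size at most $\eta$. For each group, and each setting of its variables, form a vector with the following coordinates.

- There are $k$ coordinates indicating the group. Each has target 1.
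- For each block there are two coordinates, $y$ and $W-y$. The base-6 digits of $y$ are the contributions of this setting to the left sides of the equations of the block. The targets are $\tau$ and $kW-\tau$, where $\tau$ has the digit 3 for each equation of the block.

The first coordinates force exactly one vector from each group. The others then force the values $y$ of each block to sum exactly to $\tau$. No carries occur, since a left side is at most 5. Hence (9) is solvable exactly when the formula is satisfiable. Moreover $q\le3k$ and $U\le k2^\eta$, so $N=2^{\Theta(\eta)}$.

Let $\kappa\ge1$ be the supposed approximation factor, and take $\rho=\lfloor\kappa q\rfloor+1$. The ordered median objective $\sum_j\rho^{-j}d_{i_j}(S)$ is at most $q$ under (10), and at least $\rho>\kappa q$ under (11). The algorithm would therefore decide the formula.

Since $q\log\rho=O(\eta)$, the lengths are $N^{O(1)}$, and so are the weights after multiplication by $\rho^q$. The instance is built in time $2^{O(\eta)}$, and

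$$N^{o(\log N/\log\log N)}=2^{o(\eta^2/\log\eta)}=2^{o(\nu)} .$$

This contradicts the hypothesis. ∎
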